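# Edge effects of the skewing method in local linear regression: sharp rates and the role of kernel tails

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C14

**Keywords:** Beta kernel; Boundary layer; Gamma kernel; Local linear regression; Minimax rate; Skewing

## Abstract

The skewing method reduces bias by taking a convex combination of fitted lines. Its best possible accuracy is determined here at every distance from the boundary. The regressor lies in $[0,1]$, its density and the error variance are bounded away from zero and infinity, the curve has Hölder smoothness $\beta>2$, and risks are conditional on the design. Any lines and coefficients are allowed, provided that the kernels and coefficients are chosen without using the responses. The rate turns out to depend on the tails of the kernels. For $\beta=4$ and gamma, beta or all log-concave kernels, the best worst-case mean squared error at distance $x$ from the boundary has order $n^{-4/5}$, $(nx)^{-1}$ or $n^{-8/9}$, with transitions at $x=n^{-1/5}$ and $x=n^{-1/9}$. For arbitrary nonnegative kernels, the middle rate improves to $n^{-14/15}x^{-2/5}$ and begins at $x=n^{-1/3}$. Tail indices strictly between 3 and 4 interpolate between these cases. For $2\le p<\infty$ and errors with bounded $p$th moments, the optimal $L^p$ rate $n^{-4/9}$ is attainable exactly when $p\le 9/2$ in the first case and $p\le 15/2$ in the second.

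## 1. Introduction

This paper aims to determine how far the skewing method can be freed of edge effects. The method, due to Choi and Hall (1998), averages local linear ("LL") fits that are centered at different points and evaluated at the same point. In the interior of the support, three lines match the mean squared error ("MSE") rate $n^{-8/9}$ of a local cubic fit. Their appeal is that only lines are fitted and that no coefficient is negative.

The question arises from Funke and Hirukawa (2021), who combine skewing with the beta and gamma kernels of Chen (1999, 2000, 2002), partly in order to remove edge effects. Their estimator switches to an ordinary LL fit next to the boundary, where its bias is still $O(b^2)$ in the smoothing parameter $b$. However, the kernels have width $b^{1/2}$ in the interior and width $b$ at the boundary, so the resulting boundary MSE has order $n^{-4/5}$. Could more lines, other shifts or other kernels do better? If not, how far from the boundary does skewing begin to help?

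Earlier work analyzes particular combinations of fits. Cheng et al. (2000) apply skewing to density estimation, He and Huang (2009) integrate over nearby fitted lines, and Cheng et al. (2007) use signed combinations to reduce variance. For a single LL fit at an endpoint, Sidorenko and Riedel (1993) and Cheng et al. (1997) show that the triangular kernel is optimal. Such a fit underestimates a convex curve there (cf. Armstrong and Kolesár, 2020). Bertin and Klutchnikoff (2011) and Ouimet (2026) show that beta and gamma kernel density estimators fail to be minimax for large loss exponents or for smoothness above two. We know of no earlier sharp bounds for convex combinations of lines across the boundary region.

We give matching upper and lower bounds at every point. They reveal three zones: an inner zone in which skewing cannot improve the LL rate, an outer zone in which it attains the optimal rate of Stone (1980), and a middle zone with new rates.

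The main finding is that the rates depend on the kernel family. The choice among nonnegative kernels usually affects only constants. Here the gamma and beta kernels are as good as the whole log-concave family, but kernels with polynomial tails are better by a power of $n$ inside the middle zone. Adding generalized inverse Gaussian ("GIG") kernels yields a rate that no nonnegative kernels can improve.

Section 2 defines the estimators and states the results. Section 3 specializes them to four derivatives, and Section 4 concludes. Proofs are collected in the Appendix.

We write $a_+=\max(a,0)$. The letters $c$ and $C$ denote positive constants that may change between occurrences but do not depend on $n$, $x$, the realized design or the estimator. The relation $a\asymp a'$ means $ca'\le a\le Ca'$. For $w\in\mathbb R^n$ and a function $g$, we put $\langle w,g\rangle=\sum_iw_ig(X_i)$, $\|w\|^2=\sum_iw_i^2$ and $\|g\|^2=\sum_ig(X_i)^2$. Bias, variance and MSE are conditional on $X_1,\dots,X_n$.

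## 2. Estimators and Their Large-Sample Properties

### 2.1. The Class of Estimators

Let $(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d. observations from $Y=m(X)+\epsilon$. A kernel is a function $K:(0,1)\to[0,\infty)$, with its center and smoothing parameter absorbed into the notation. Suppose that $K_i=K(X_i)$ is positive at two or more distinct design points, and put

$$p_i=\frac{K_i}{\sum_lK_l},\qquad \mu=\sum_ip_iX_i,\qquad V=\sum_ip_i(X_i-\mu)^2 .$$

The $K$-weighted least squares line, evaluated at $x$, is

$$\hat m_K(x)=\sum_iw^K_iY_i,\qquad w^K_i=p_i\left\{1+\frac{(x-\mu)(X_i-\mu)}{V}\right\}.\tag{1}$$

Given a family $\mathcal K$ of kernels, a *$\mathcal K$-skewed estimator* is any finite combination

$$\tilde m(x)=\sum_l\lambda_l\,\hat m_{K^{(l)}}(x)=\sum_iw_iY_i,\qquad \lambda_l\ge0,\quad \sum_l\lambda_l=1,\quad K^{(l)}\in\mathcal K .\tag{2}$$

The number of lines, the coefficients and the kernels may depend on $n$, $x$ and the design, but not on the responses. Continuous mixtures give nothing more, because the mean of a random vector in $\mathbb R^n$ lies in the convex hull of its range.

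Tails are graded by the concavity scale of Borell (1975):

- $\mathcal K_\infty$ is the family of log-concave kernels.
- $\mathcal K_\tau$, for $0<\tau<\infty$, is the family of kernels for which $K^{-1/\tau}$ is convex, the value $+\infty$ being allowed.
- $\mathcal K_0$ is the family of all kernels.

These families grow as $\tau$ decreases, and $\mathcal K_\tau$ admits tails that decay like $u^{-\tau}$. The family $\mathcal K_\infty$ contains all shifted and rescaled Gaussian, Epanechnikov and triangular kernels. It also contains the gamma and beta kernels

$$K_{G(t,b)}(u)\propto u^{t/b}e^{-u/b},\qquad K_{B(t,b)}(u)\propto u^{t/b}(1-u)^{(1-t)/b}.$$

The heavy-tailed kernel used below is the GIG kernel

$$K(u)=(y/u)^{\tau}\exp(-y/u-u/\delta),\qquad y,\delta>0;\tag{3}$$

see Igarashi and Kakizawa (2014) for GIG kernels in density estimation. It belongs to $\mathcal K_\tau$. Indeed, $K^{-1/\tau}\propto ue^{g}$ with $g=(y/u+u/\delta)/\tau$, and $(ue^g)''=e^g\{2/(\tau\delta)+ug'^2\}>0$.

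### 2.2. Pointwise Convergence Rates

#### 2.2.1. Regularity Conditions

**Assumption 1.** $X$ takes values in $[0,1]$ and has a density $f$ bounded away from zero and infinity there.

**Assumption 2.** $E(\epsilon|X)=0$, and $\sigma^2(u)=E(\epsilon^2|X=u)$ is bounded away from zero and infinity.

**Assumption 3.** For fixed $\beta>2$ and $L>0$, with $k=\lceil\beta\rceil-1$, the curve $m$ ranges over the class $\Sigma$ of functions on $[0,1]$ satisfying $\max_{j\le k}\sup|m^{(j)}|\le L$ and $|m^{(k)}(u)-m^{(k)}(v)|\le L|u-v|^{\beta-k}$.

The law of $(X,\epsilon)$ is held fixed as $m$ varies. The kernel family enters the rates only through

$$\theta=\min\{1,(4-\tau)_+\}.$$

Thus $\theta=0$ for log-concave kernels and $\theta=1$ for arbitrary kernels. Put $d(x)=\min(x,1-x)$, $d_n=n^{-1/(5-2\theta)}$ and $D_n=n^{-1/(2\beta+1)}$, and define the continuous function

$$\rho_n(x)=\begin{cases}n^{-4/5}, & d(x)\le d_n,\\[2pt] n^{-4/5}\left\{n\,d(x)^{5-2\theta}\right\}^{-\frac{\beta-2}{5(\beta-2+\theta)}}, & d_n\le d(x)\le D_n,\\[2pt] n^{-2\beta/(2\beta+1)}, & d(x)\ge D_n.\end{cases}\tag{4}$$

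#### 2.2.2. Lower Bound

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\tau\in[0,\infty]\setminus\{3,4\}$. Almost surely for all large $n$, every $x\in[0,1]$ and every $\mathcal K_\tau$-skewed estimator satisfy*

$$\sup_{m\in\Sigma}MSE\{\tilde m(x)\}\ge c\,\rho_n(x).$$

**Remark 1.** The case $\tau=\infty$ covers the estimators of Funke and Hirukawa (2021), including their boundary switch, for every choice of weights, shifts and smoothing parameters that does not use the responses. It does not cover cross-validated choices.

#### 2.2.3. Upper Bound

**Theorem 2.** *Under the conditions of Theorem 1, almost surely for all large $n$, each $x\in[0,1]$ admits a $\mathcal K_\tau$-skewed estimator with at most $k$ lines such that*

$$\sup_{m\in\Sigma}MSE\{\tilde m(x)\}\le C\rho_n(x).$$

*If $\tau>4$, gamma kernels alone suffice, and so do beta kernels alone. If $\tau<4$, it suffices to add to either family the kernels (3) with index $\max(\tau,5/2)$, reflected about $1/2$ when $x>1/2$.*

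Setting $\theta=0$ in the two theorems gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\mathcal K$ be the gamma family, the beta family or $\mathcal K_\infty$. Almost surely for all large $n$, uniformly in $x$, the infimum over $\mathcal K$-skewed estimators satisfies*

$$\inf_{\tilde m}\sup_{m\in\Sigma}MSE\{\tilde m(x)\}\asymp\min\left[n^{-4/5},\ \max\left\{\frac1{n\,d(x)},\,n^{-2\beta/(2\beta+1)}\right\}\right].$$

**Remark 2.** The mechanism can be described informally. A line fitted at scale $h\gg x$ undershoots a parabola at $x$ by about $h^2$. Only chords that straddle $x$ can overshoot, and their left ends lie among the roughly $nx$ observations in $[0,x]$. To keep the variance at order $1/(nh)$, lines that rest on these observations can receive a coefficient of only about $(x/h)^{1/2}$.

A log-concave kernel overshoots by at most about $x^2$. A heavy-tailed kernel can anchor the line near the boundary while taking its slope from observations at a much greater distance $H$. It then overshoots by about $x^{2-\theta}H^\theta$. Cancellation requires $h^5=x^{5-2\theta}H^{2\theta}$ and leaves a bias of order $h^2H^{\beta-2}$. Balancing its square against $1/(nh)$ gives (4).

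**Remark 3.** Since the families are nested and $\theta$ is continuous in $\tau$, the rate (4) remains correct at $\tau=3$ and $\tau=4$ up to a factor $n^{o(1)}$. We do not determine that factor.

### 2.3. A Limit Case

Deep inside the inner zone, the best risk can be found exactly. The next result concerns a single curve, so the estimator may even be tailored to $m$.

**Theorem 3.** *Let Assumptions 1–2 hold, with $f$ and $\sigma^2$ continuous at $0$. Let $m\in C^2[0,1]$ be convex or concave, with $m''(0)\ne0$. Let $\tau\in[0,\infty]\setminus\{3,4\}$ and $0\le x_n=o(d_n)$. Then, almost surely, the infimum over $\mathcal K_\tau$-skewed estimators satisfies*

$$\inf_{\tilde m}MSE\{\tilde m(x_n)\}=\{1+o(1)\}\,\frac{3}{15^{1/5}}\,|m''(0)|^{2/5}\left\{\frac{\sigma^2(0)}{nf(0)}\right\}^{4/5}.$$

*This value is attained by one line, with kernel $(1-u/h)_+$ and $h^5=480\,\sigma^2(0)/\{nf(0)m''(0)^2\}$.*

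The right-hand side is the known risk of the best single LL fit at an endpoint (Sidorenko and Riedel, 1993; Cheng et al., 1997). The new assertion is that averaging cannot improve even its constant, for arbitrary kernels when $x_n=o(n^{-1/3})$ and for log-concave kernels when $x_n=o(n^{-1/5})$. These scales are sharp for $m\in\Sigma$: Theorem 2 gives an MSE of $o(n^{-4/5})$ whenever $d(x_n)/d_n\to\infty$.

### 2.4. An Extension: Integrated Risk

The boundary zones are short, so whether they affect an integrated loss depends on its exponent.

**Theorem 4.** *Under the conditions of Theorem 1, let $2\le p<\infty$ and suppose that $E(|\epsilon|^p|X)$ is bounded. Almost surely for all large $n$,*

$$\inf_{\tilde m}\sup_{m\in\Sigma}\left[\int_0^1E\{|\tilde m(x)-m(x)|^p\,|\,X_1,\dots,X_n\}\,dx\right]^{1/p}\asymp\max\left\{n^{-\frac{\beta}{2\beta+1}},\ n^{-\frac25-\frac1{(5-2\theta)p}}\right\},$$

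*where the infimum is over estimators that are measurable in $x$ and $\mathcal K_\tau$-skewed at each $x$. In particular, the rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if*

$$p\le p^*:=\frac{5(2\beta+1)}{(5-2\theta)(\beta-2)}.$$

*The same statements hold with $\theta=0$ for the gamma family and for the beta family.*

Because $p^*>2$, the edge effect never changes the best rate of the mean integrated squared error.

## 3. An Illustration

Take $\beta=4$, which corresponds to the fourth-order smoothness used by Choi and Hall (1998) and Funke and Hirukawa (2021). Theorem 2 then needs at most three lines, as their estimators do. The best worst-case MSE has order $n^{-4/5}$ for $x\le d_n$ and $n^{-8/9}$ for $n^{-1/9}\le x\le1/2$. Table 1 gives the rates in between.

**Table 1.** Best rates for skewed estimators when $\beta=4$.

| Kernels | $d_n$ | MSE for $d_n\le x\le n^{-1/9}$ | MSE at $x=n^{-1/5}$ | $p^*$ |
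|---|---|---|---|---|
| Gamma, beta or all log-concave | $n^{-1/5}$ | $n^{-1}x^{-1}$ | $n^{-4/5}$ | $9/2$ |
| $\mathcal K_{7/2}$ | $n^{-1/4}$ | $n^{-24/25}x^{-16/25}$ | $n^{-104/125}$ | $45/8$ |
| Gamma with GIG, or all kernels | $n^{-1/3}$ | $n^{-14/15}x^{-2/5}$ | $n^{-64/75}$ | $15/2$ |

In the last row, the construction at $x=n^{-1/5}$ works on three scales. The main line has width of order $n^{-11/75}$. The heavy-tailed correction is anchored at scale $n^{-1/5}$ and reaches out to scale $n^{-1/15}$.

## 4. Conclusion

Under Assumptions 1–3, no convex combination of least squares lines with response-independent kernels and coefficients is free of edge effects. The size of the loss is governed by the tails of the kernels. Gamma and beta kernels attain the best rates in the log-concave family, and adding GIG kernels attains the best rates overall. The constructions use knowledge of $\beta$ and their constants have not been optimized, so no claim is made about finite-sample performance.

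## A. Appendix

### A.1. Useful Lemmas

**Lemma A.1.** *Almost surely for all large $n$, the $X_i$ are distinct points of $(0,1)$, and every interval $I$ satisfies*

$$\left|n^{-1}\#\{i:X_i\in I\}-P(X\in I)\right|\le2\sqrt{\log n/n}.\tag{A.1}$$

*Consequently, let $y\ge n^{-2/5}$, let $I\subset[0,1]$ have length at least $y$, and let $g>0$ vary by at most a fixed factor on subintervals of $I$ of length at most $2y$. Then $\sum_{X_i\in I}g(X_i)\asymp n\int_Ig$.*

*Proof.* The empirical distribution function satisfies $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$ (Massart, 1990), so (A.1) follows from the Borel–Cantelli lemma. Now split $I$ into intervals with lengths in $[y,2y]$. By (A.1) and Assumption 1, each contains $\asymp ny$ design points. □

From now on the design satisfies Lemma A.1 and is labeled so that $X_1<\dots<X_n$. Sums are compared with integrals by this lemma without further mention.

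The next lemma limits how much a skewed estimator can overshoot a convex function. It drives all the boundary lower bounds.

**Lemma A.2.** *Let $\tau\notin\{3,4\}$. There are constants $A\ge8$ and $C$ with the following property. Let $H>0$, $n^{-2/5}\le z\le1/(2A)$ and $0\le x\le z$. Let $\psi$ be convex on $[0,1]$, vanish on $[0,Az]$, and satisfy $0\le\psi(u)\le u\min(u,H)$. Then the weight vector $w$ of every $\mathcal K_\tau$-skewed estimator at $x$ satisfies*

$$\langle w,\psi\rangle\le C\left(nz^{5-2\theta}H^{2\theta}\right)^{1/2}\|w\|.$$

*Proof.* Put $e(u)=(x-u)_+$. It suffices to prove that every $K\in\mathcal K_\tau$ satisfies

$$\langle w^K,\psi\rangle\le Cz^{1-\theta}H^\theta\langle w^K,e\rangle.\tag{A.2}$$

Indeed, (A.2) passes to convex combinations, and $\langle w,e\rangle\le\|w\|\|e\|\le C(nz^3)^{1/2}\|w\|$.

**Step 1: Reduction to chords.** We use Jacobi's (1841) representation of a least squares line as an average of chords. With $\Delta=\sum_{i<j}K_iK_j(X_j-X_i)^2$, it reads

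$$\Delta\langle w^K,g\rangle=\sum_{i<j}K_iK_j(X_j-X_i)^2\,\frac{(X_j-x)g(X_i)+(x-X_i)g(X_j)}{X_j-X_i}.$$

To check it, compare coefficients of $g(X_j)$ with (1), using $\Delta=V(\sum_iK_i)^2$. The fraction is the value at $x$ of the line through the graph of $g$ at $X_i$ and $X_j$.

For $g=e$, only pairs that straddle $x$ contribute, so

$$\Delta\langle w^K,e\rangle=\sum_{X_i<x}\sum_{X_j>x}K_iK_j(X_j-X_i)(x-X_i)(X_j-x)\ge0.\tag{A.3}$$

Put $r=Az/2$. For $g=\psi$ and $X_i>r$, convexity shows that the fraction is at most $\psi(x)=0$. Hence

$$\Delta\langle w^K,\psi\rangle\le\sum_{X_i\le r}\sum_{X_j>2r}K_iK_j(X_j-X_i)(x-X_i)\psi(X_j).\tag{A.4}$$

Terms with $X_i\ge x$ are nonpositive. Also, $\psi(X_j)\le2H(X_j-x)$ for $X_j>2r$. Comparison with (A.3) proves (A.2) with $\theta=1$ for every kernel, which settles $\tau<3$.

Since $\mathcal K_\infty\subset\mathcal K_5$, it remains to treat finite $\tau>3$. Let $t$ maximize $K$ over the design points below $x$. We may assume that such points exist and that $K(t)>0$, for otherwise (A.4) is nonpositive.

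**Step 2: The case $K(r)\ge K(t)/2$.** The upper level sets of $K$ are intervals, so $K\ge K(t)/2$ on $[r/2,r]$. For $X_j>2r$, retain only the terms with $X_i<x$ or $X_i\in[r/2,r]$ to obtain

$$\sum_{X_i\le r}K_i(X_j-X_i)(x-X_i)\le K(t)X_j\,n\,(Cz^2-cr^2).$$

Here $c$ and $C$ depend only on $f$. Fix $A$ so large that the right-hand side is negative. Then (A.4) is nonpositive, and (A.2) holds.

**Step 3: The case $K(r)<K(t)/2$.** Put $a=r/(2^{1/\tau}-1)\asymp r$ and $q(u)=K(u)^{-1/\tau}/(u+a)$. Since $(r+a)/(t+a)\le2^{1/\tau}$, we have $q(t)<q(r)$. The lower level sets of $q$ are intervals, because $K^{-1/\tau}$ is convex. It follows that $q$ is nondecreasing on $[r,1)$. Thus $K(u)=(u+a)^{-\tau}Q(u)$ there, with $Q\ge0$ nonincreasing.

For each $X_i<x$, we therefore have

$$\sum_{X_j>2r}K_j(X_j-X_i)\psi(X_j)\le CnQ(2r)\int_r^\infty u^{2-\tau}\min(u,H)\,du.$$

Using only $X_j\in[r,2r]$, we also have

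$$\sum_{X_j>x}K_j(X_j-X_i)(X_j-x)\ge cnQ(2r)r^{3-\tau}.$$

The integral is at most $CH^{4-\tau}$ if $3<\tau<4$, and at most $Cr^{4-\tau}$ if $\tau>4$. In both cases the first sum is at most $Cr^{1-\theta}H^\theta$ times the second. Multiplying by $K_i(x-X_i)$ and summing over $X_i<x$ proves (A.2). □

The remaining lemmas serve the upper bound. For fixed $x$, write

$$M_j(w)=\sum_iw_i(X_i-x)^j,\qquad T_q(w)=\sum_i|w_i|\,|X_i-x|^q .$$

Below, $j$ ranges over $\{2,\dots,k\}$ and $q$ over $[2,\beta]$.

**Lemma A.3.** *Let $n$ be large, $x\in[0,1/2]$ and $n^{-3/8}\le\delta\le1/4$. There is a gamma kernel whose weight vector $w$ at $x$ satisfies*

$$T_q(w)\le C\delta^q,\qquad\|w\|^2\le C/(n\delta),\tag{A.5}$$

*and (i) $M_j(w)\le-c\delta^j$ for all $j$. If $\delta\le x/2$, there are two further gamma kernels that satisfy (A.5) and, respectively, (ii) $M_j(w)\ge c\delta^j$ for odd $j$, and (iii) $M_j(w)\ge c\delta^j$ for even $j$. The same holds for beta kernels.*

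*Proof.* For $2n^{-2/5}\le s\le d(t)/2$, let $K$ be $K_{G(t,b)}$ with $b=s^2/t$, or $K_{B(t,b)}$ with $b=s^2/\{t(1-t)\}$. Normalize it so that $K(t)=1$. The function $-\log K$ is convex and minimized at $t$. On $[t-s,t+s]$, its second derivative lies between $4/(9s^2)$ and $4/s^2$. Hence

$$c\,\mathbf 1\{|u-t|\le s\}\le K(u)\le Ce^{-c|u-t|/s}.\tag{A.6}$$

It follows that $\sum_iK_i\asymp ns$, that $p_i\le C(ns)^{-1}e^{-c|X_i-t|/s}$, and that $|\mu-t|\le C_1s$ for a constant $C_1$. One of the intervals $[t-s,t-s/2]$ and $[t+s/2,t+s]$ is at distance at least $s/2$ from $\mu$, so

$$\sum_ip_i|X_i-\mu|^j\ge cs^j.\tag{A.7}$$

In particular, $V\ge cs^2$.

Take $s=\alpha\delta$, with a constant $\alpha\le\min(1/2,1/C_1)$ to be chosen. We use $t=x+\delta$ and, if $\delta\le x/2$, any $t\in[x-\delta,x+\delta]$. These choices satisfy $s\le d(t)/2$. By (1),

$$|w_i|\le C\alpha^{-1}p_i(1+|X_i-t|/s),$$

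with $C$ independent of $\alpha$. This gives (A.5) once $\alpha$ is fixed.

The tangent to $(u-x)^j$ at $t$ takes the value $-(j-1)(t-x)^j$ at $x$. It differs from $(u-x)^j$ by at most $C(u-t)^2(\delta+|u-t|)^{j-2}$. Since the fit reproduces lines,

$$|M_j(w)+(j-1)(t-x)^j|\le C\alpha^{-1}s^2\delta^{j-2}=C\alpha\delta^j.$$

Fix $\alpha$ with $C\alpha\le1/2$. Then $t=x+\delta$ gives (i), and $t=x-\delta$ gives (ii).

Finally, $\mu$ is continuous in $t$, is at most $x$ at $t=x-\delta$, and is at least $x$ at $t=x+\delta$. Some intermediate $t$ thus gives $\mu=x$. For that choice $w_i=p_i$, and (A.7) gives (iii). □

**Lemma A.4.** *Let $\tau\in(2,4)\setminus\{3\}$. There is $A_1\ge4$ such that, for large $n$, $x\ge n^{-1/3}$ and $A_1x\le\delta\le1$, some kernel (3) has a weight vector $w$ at $x$ satisfying*

$$M_j(w)\ge c\,\omega_\delta\delta^j,\qquad T_q(w)\le C\omega_\delta\delta^q,\qquad\|w\|^2\le C/(nx),$$

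*where $\omega_\delta=(x/\delta)^{2-\theta}$.*

*Proof.* Take $y=\alpha x$ in (3), with a constant $\alpha\le1$. Then $K(u)\le C(1+u/y)^{-\tau}e^{-u/\delta}$ everywhere, and $K(u)\ge c(1+u/y)^{-\tau}$ on $[y,\delta]$. Hence $\sum_iK_i\asymp ny$, and for fixed $a\ge0$,

$$\nu_a:=\sum_ip_i(y+X_i)^a\le Cy^a\int_0^\infty(1+v)^{a-\tau}e^{-vy/\delta}\,dv.\tag{A.8}$$

These constants do not depend on $\alpha$. As $\tau>2$, we get $\mu\le\nu_1\le Cy$. Fix $\alpha$ so that $\mu\le x/2$.

Put $\xi=\delta/x$, so that $\omega_\delta\delta^q=x^q\xi^{q-2+\theta}$. The intervals $[y,2y]$ and $[3y,4y]$ each have $p$-mass at least $c$, and $[\delta/2,\delta]$ has $p$-mass at least $c\xi^{1-\tau}$. Together with $V\le\nu_2$, this gives

$$V\asymp x^2\xi^{(3-\tau)_+}=x^2\xi^{4-\tau-\theta}.$$

By (1),

$$|w_i|\le p_i\{1+x(x+X_i)/V\}\le Cp_i(1+X_i/x).\tag{A.9}$$

Squaring and summing gives $\|w\|^2\le C/(nx)$, because $2-2\tau<-1$.

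The first inequality in (A.9) gives $T_q(w)\le C(\nu_q+x\nu_{q+1}/V)$. We have $q-\tau\le q-3+\theta$, and the latter exponent exceeds $-1$. Thus (A.8) yields $\nu_q\le Cx^q\xi^{q-2+\theta}$. It also yields $\nu_{q+1}\le Cx^{q+1}\xi^{q+2-\tau}$, since $q+2>\tau$. The bound on $T_q$ follows.

For $X_i\ge x$, (1) gives $w_i\ge p_ixX_i/(4V)$. These points contribute nonnegatively to $M_j$, and those in $[\delta/2,\delta]$ contribute at least

$$c\,\xi^{1-\tau}(x\delta/V)\,\delta^j\ge c\,x^j\xi^{j-2+\theta}.$$

By (A.9), points below $x$ contribute at most $Cx^j$ in absolute value. Since $j-2+\theta>0$, a sufficiently large $A_1$ completes the proof. □

**Lemma A.5.** *Given $k\ge2$ and $B\ge1$, there are $\eta\in(0,1)$, an integer $N$ and $c>0$ with the following property. Let $\mathcal V$ be a finite set of vectors $v=(v_2,\dots,v_k)$. Suppose that for every $\delta\in\{1,\eta,\dots,\eta^N\}$, every $j$ and each sign, some $v\in\mathcal V$ satisfies*

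$$\pm v_j\ge\delta^j/B,\qquad|v_l|\le B\delta^l\quad(2\le l\le k).$$

*Then the convex hull of $\mathcal V$ contains $[-c,c]^{k-1}$.*

*Proof.* Put $\Lambda=2kB^2$, $\eta=\Lambda^{-3}$ and $N=k^2$. Let $\sum_j|a_j|=1$. For each pair $j<l$ with $a_ja_l\ne0$, the ratio $|a_j|\delta^j/(|a_l|\delta^l)$ lies in $[1/\Lambda,\Lambda]$ for at most one grid value of $\delta$. At some grid value, therefore, the largest term $|a_j|\delta^j$ exceeds $\Lambda$ times every other term. Choose $v$ for this $\delta$, this $j$ and the sign of $a_j$. Then

$$a\cdot v\ge|a_j|\delta^j\left(\frac1B-\frac{kB}{\Lambda}\right)\ge\frac{\eta^{Nk}}{2kB}=:c.$$

Thus the support function of the convex hull dominates that of the cube. □

### A.2. Proof of Theorem 1

The families $\mathcal K_\tau$ and the assumptions are invariant under reflection, so let $x\le1/2$. Define

$$z=\min\{\max(x,d_n),D_n\},\qquad H=\left(nz^{5-2\theta}\right)^{-\frac1{2(\beta-2+\theta)}},\qquad h=z\,(H/z)^{2\theta/5}.$$

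As $z$ increases from $d_n$ to $D_n$, $H$ decreases from $1$ to $D_n$. Direct substitution gives

$$z\le h\le D_n\le H\le1,\qquad h^5=z^{5-2\theta}H^{2\theta},\qquad\rho_n(x)=\frac1{nh}=h^4H^{2\beta-4}.\tag{A.10}$$

For any regression curve $m$,

$$m(x)\le|Bias\{\tilde m(x)\}|+\langle w,m\rangle,\qquad\|w\|^2\le C\,Var\{\tilde m(x)\}.\tag{A.11}$$

It therefore suffices to find $m\in\Sigma$ with $m(x)\ge c\rho_n(x)^{1/2}$ and $\langle w,m\rangle\le C\|w\|$.

If $x\ge D_n$, take a smooth bump at $x$ of width $D_n$ and height $c_0D_n^\beta$. It belongs to $\Sigma$ for small $c_0$, and $\|m\|^2\le CnD_n^{2\beta+1}=C$. The Cauchy–Schwarz inequality finishes this case.

Suppose that $x<D_n$, so that $x\le z$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $A$ from Lemma A.2 and $a=c_0H^{\beta-2}$, define $m$ by

$$m''(u)=a\,\chi\{(u-Ah)/H\},\qquad m(Ah)=m'(Ah)=0.$$

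For large $n$, $Ah\le1/2$. Then $|m|,|m'|\le a$ and $|m^{(j)}|\le Cc_0H^{\beta-j}$, and the Hölder constant of $m^{(k)}$ is at most $Cc_0$. Hence $m\in\Sigma$ for small $c_0$. Moreover,

$$m(x)=a(Ah-x)^2/2\ge ah^2/2=c_0\rho_n(x)^{1/2}/2.$$

Write $m=\varphi+\psi$, where $\varphi=m\mathbf 1\{u\le Ah\}$. Then $\|\varphi\|^2\le Ca^2nh^5$. The function $\psi$ is convex, vanishes on $[0,Az]$ and satisfies $0\le\psi'(u)\le a\min(u,H)$. Lemma A.2 thus applies to $\psi/a$, and (A.10) gives

$$\langle w,m\rangle\le Ca(nh^5)^{1/2}\|w\|\le C\|w\|.$$

This proves the theorem. For later use, note that the same curve $m$ serves every $x\in[0,d_n]$. □

### A.3. Proof of Theorem 2

Again let $x\le1/2$. This is legitimate for gamma kernels too, because Lemma A.3 uses only (A.6) and continuity in $t$, both of which survive reflection. If $\tau<5/2$, replace it by $5/2$. This shrinks the family and leaves $\theta$ unchanged.

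Let $z,H,h$ be as in (A.10). Every scale used below is at least $cn^{-1/3}$, so Lemma A.3 applies for large $n$. Skewed estimators reproduce lines, and Taylor's theorem gives

$$\sup_{m\in\Sigma}|Bias\{\tilde m(x)\}|\le\begin{cases}LT_2(w)&\text{always},\\ LT_\beta(w)&\text{if }M_2(w)=\dots=M_k(w)=0.\end{cases}$$

Let $w^0$ be the vector from Lemma A.3(i) with $\delta=h$.

**Step 1: The inner zone.** If $x\le d_n$, then $h=n^{-1/5}$. The single line $w^0$ has MSE at most $C\{h^4+1/(nh)\}\le C\rho_n(x)$.

**Step 2: Light-tailed kernels.** Let $x>d_n$, so that $z\le x$. Take the three fits of Lemma A.3 at each scale $\delta=\eta^lz/2$, $0\le l\le N$. Their normalized moment vectors $(M_j/(z/2)^j)_j$ satisfy the hypothesis of Lemma A.5, with a constant $B$ that does not depend on $\eta$ or $N$.

Some convex combination $w$ therefore has $M_2=\dots=M_k=0$. By Carathéodory's theorem, $k$ fits suffice. By (A.5) and $z\le D_n$, its MSE is at most

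$$C\{z^{2\beta}+1/(nz)\}\le C/(nz).$$

This proves the assertion when $\theta=0$, since then $h=z$. It also proves it whenever $H\le A_2z$ for a fixed constant $A_2\ge1$, which includes all $x\ge D_n$.

**Step 3: Heavy-tailed kernels.** It remains to treat $\theta>0$, $z=x$ and $H>A_2x$. At each scale $\delta=\eta^lH/4$, $0\le l\le N$, take two vectors: the one from Lemma A.3(i), and the one from Lemma A.4 divided by $\omega_\delta$. All moments $M_j$ of the first are at most $-c\delta^j$, and all those of the second are at least $c\delta^j$. Both have $T_q\le C\delta^q$.

These constants determine $B$, and hence $\eta$ and $N$, in Lemma A.5. Choosing $A_2=4A_1\eta^{-N}$ makes Lemma A.4 applicable at every scale. Each of the selected vectors $v$ satisfies

$$T_\beta(v)\le CH^\beta,\qquad\|v\|^2\le\frac{C(H/x)^{4-2\theta}}{nx}.$$

Now $|M_j(w^0)|/(H/4)^j\le C(h/H)^2$. By Lemma A.5 there are coefficients $\kappa_v\ge0$ such that

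$$M_j\Big(w^0+\sum_v\kappa_vv\Big)=0\quad(2\le j\le k),\qquad\sum_v\kappa_v\le C(h/H)^2.$$

Minimizing $\sum_v\kappa_v$ under these $k-1$ equations is a linear program. It has an optimal solution with at most $k-1$ nonzero coefficients.

The vector $w^0+\sum_v\kappa_vv$ is then a nonnegative combination of at most $k$ least squares weight vectors, with total coefficient $Z\ge1$. Dividing by $Z$ gives the weight vector $w$ of a skewed estimator. By (A.10),

$$T_\beta(w)\le C(h^\beta+h^2H^{\beta-2})\le C\rho_n(x)^{1/2},$$

$$\|w\|^2\le\frac{C}{nh}+\frac{Ch^4}{nH^{2\theta}x^{5-2\theta}}\le C\rho_n(x).\qquad\square$$

### A.4. Proof of Theorem 3

By a change of sign, assume that $m$ is convex. Put $a=m''(0)/2$ and $v=\sigma^2(0)/\{nf(0)\}$, so that the stated bandwidth satisfies $a^2h^5=120v$.

Subtracting a line from $m$ changes neither bias nor variance. Let $g$ be $m$ minus its chord through $h/2$ and $h$. The interpolation remainder formula gives

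$$g(u)=\tfrac12m''(\zeta_u)(u-h/2)(u-h)$$

for some $\zeta_u\in[0,\max(u,h)]$. Since $x_n=o(h)$, we have $g(x_n)=\{1+o(1)\}ah^2/2$.

Write $g=\varphi+\psi$ with $\varphi=g\mathbf 1\{u\le h\}$. By (A.1) and continuity at zero,

$$\sum_i\frac{\varphi(X_i)^2}{\sigma^2(X_i)}=\{1+o(1)\}\frac{a^2h^5}{v}\int_0^1(t-\tfrac12)^2(t-1)^2dt=4+o(1),$$

the integral being $1/30$. Thus $\langle w,\varphi\rangle\le\{2+o(1)\}Var^{1/2}$.

Because $g(h)=0$ and $g'(h)\ge0$, the function $\psi$ is convex, and $0\le\psi(u)\le Cu^2$. Apply Lemma A.2 with $H=1$ and $z=\max(x_n,n^{-2/5})$. Here $z=o(d_n)$, so $z=o(h)$ and $nz^{5-2\theta}\to0$. It follows that $\langle w,\psi\rangle\le o(1)Var^{1/2}$, uniformly over the estimators. By (A.11),

$$\{1+o(1)\}ah^2/2\le|Bias|+\{2+o(1)\}Var^{1/2}\le\{\sqrt5+o(1)\}MSE^{1/2}.$$

Hence $MSE\ge\{1+o(1)\}a^2h^4/20$, which is the stated value.

For attainment, the triangular kernel is log-concave and so belongs to every $\mathcal K_\tau$. By (1) and (A.1), its weights at $t_i=X_i/h\le1$ are, uniformly,

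$$w_i=\frac{6(1-t_i)(1-2t_i)+o(1)}{nhf(0)}.$$

Its bias is $-\{1+o(1)\}ah^2/10$, and its variance is $\{1+o(1)\}24v/(5h)$. Its MSE is therefore $\{1+o(1)\}a^2h^4/20$. □

### A.5. Proof of Theorem 4

**Step 1: Lower bound.** By Jensen's inequality, the integrand is at least $MSE^{p/2}$. Section A.2 provides one curve whose MSE is at least $cn^{-4/5}$ throughout $[0,d_n]$. The risk is thus at least $cd_n^{1/p}n^{-2/5}$, which is the second term in the maximum.

The first term follows from the standard random-sign argument. Take $\lfloor1/D_n\rfloor$ disjoint translates $\varphi_l$ of a smooth nonnegative bump of width $D_n$ and height $c_0D_n^\beta$. For small $c_0$, every sum $\sum_l\pm\varphi_l$ lies in $\Sigma$. Bias is linear in the curve, so the MSE at $x$, averaged over independent fair signs, is at least the MSE at any single $\varphi_l$. By (A.11) and $\|\varphi_l\|\le C$, the latter is at least $c\varphi_l(x)^2$. Integration shows that some choice of signs has $L^2$ risk, and hence $L^p$ risk, at least $cD_n^\beta$.

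**Step 2: Upper bound.** For a fixed combination of lines, the worst-case MSE is continuous in $x$. So is $\rho_n$. By compactness, the combinations in Theorem 2 can be chosen piecewise constant in $x$, at the cost of doubling $C$. The resulting estimator is measurable in $x$.

The Marcinkiewicz–Zygmund and Minkowski inequalities give, conditionally on the design,

$$E\Big|\sum_iw_i\epsilon_i\Big|^p\le CE\Big(\sum_iw_i^2\epsilon_i^2\Big)^{p/2}\le C\|w\|^p.$$

The risk is therefore at most $C(\int_0^1\rho_n^{p/2})^{1/p}$.

Let $p\ge p^*$. On $[d_n,D_n]$, $\rho_n(x)^{p/2}$ is proportional to $x^{-\gamma}$, where

$$\gamma=\frac{p(5-2\theta)(\beta-2)}{10(\beta-2+\theta)}\ge\frac{2\beta+1}{2(\beta-2+\theta)}>1.$$

Consequently,

$$\int_0^1\rho_n^{p/2}\le C\left(d_nn^{-2p/5}+D_n^{\beta p}\right).$$

The two terms are equal at $p=p^*$. For $p<p^*$, Hölder's inequality gives $(\int\rho_n^{p/2})^{1/p}\le(\int\rho_n^{p^*/2})^{1/p^*}\le CD_n^\beta$.

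Finally, the gamma and beta families lie in $\mathcal K_\infty$, and each suffices in Theorem 2 when $\theta=0$. Both bounds thus apply to them. □

## References

Armstrong, T.B., Kolesár, M., 2020. Simple and honest confidence intervals in nonparametric regression. Quantitative Economics 11, 1–39.

Bertin, K., Klutchnikoff, N., 2011. Minimax properties of beta kernel estimators. Journal of Statistical Planning and Inference 141, 2287–2297.

Borell, C., 1975. Convex set functions in d-space. Periodica Mathematica Hungarica 6, 111–136.

Chen, S.X., 1999. Beta kernel estimators for density functions. Computational Statistics & Data Analysis 31, 131–145.

Chen, S.X., 2000. Probability density function estimation using gamma kernels. Annals of the Institute of Statistical Mathematics 52, 471–480.

Chen, S.X., 2002. Local linear smoothers using asymmetric kernels. Annals of the Institute of Statistical Mathematics 54, 312–323.

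Cheng, M.-Y., Choi, E., Fan, J., Hall, P., 2000. Skewing methods for two-parameter locally parametric density estimation. Bernoulli 6, 169–182.

Cheng, M.-Y., Fan, J., Marron, J.S., 1997. On automatic boundary corrections. Annals of Statistics 25, 1691–1708.

Cheng, M.-Y., Peng, L., Wu, J.-S., 2007. Reducing variance in univariate smoothing. Annals of Statistics 35, 522–542.

Choi, E., Hall, P., 1998. On bias reduction in local linear smoothing. Biometrika 85, 333–345.

Funke, B., Hirukawa, M., 2021. Bias correction for local linear regression estimation using asymmetric kernels via the skewing method. Econometrics and Statistics 20, 109–130.

He, H., Huang, L.-S., 2009. Double-smoothing for bias reduction in local linear regression. Journal of Statistical Planning and Inference 139, 1056–1072.

Igarashi, G., Kakizawa, Y., 2014. Re-formulation of the inverse Gaussian, reciprocal inverse Gaussian, and Birnbaum–Saunders kernel estimators. Statistics & Probability Letters 84, 235–246.

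Jacobi, C.G.J., 1841. De formatione et proprietatibus determinantium. Journal für die reine und angewandte Mathematik 22, 285–318.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability 18, 1269–1283.

Ouimet, F., 2026. Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Sidorenko, A., Riedel, K.S., 1993. Optimal boundary kernels and weightings for local polynomial regression. Manuscript, available as arXiv:1803.06044.

Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. Annals of Statistics 8, 1348–1360.
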